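# A message-passing analysis of non-convex under-bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-bagging (UB) averages classifiers trained on many under-sampled copies of an imbalanced data set. Its existing sharp analysis concerns convex training of linear models, whereas its computational cost matters most when training is non-convex. In this study, we analyze ensembles of *global minimizers of non-convex costs* on two-component Gaussian mixture data, in the limit where the data size and the input dimension diverge proportionally. We cover linear classifiers with permutation-invariant penalties or constraints, including binary weights. When both classes are subsampled, we also cover neural networks of fixed width with weight decay. We prove that each member of the ensemble splits into the output of an approximate message passing (AMP) iteration on the full data and a remainder that averages out. As a result, the infinite ensemble is, to any prescribed accuracy, a mixture of a bounded number of single models, each computable in time linear in the size of the data matrix. Neither replica symmetry nor concentration of order parameters is assumed. In contrast, we show that a single under-sampled fit with balanced binary weights admits no such approximation.

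## 1 Introduction

When one class has far fewer examples than the other, a classifier trained on all of the data tends to neglect the rare class. Under-sampling (US) restores the balance by discarding majority examples. Under-bagging (UB) repeats this many times and averages the resulting classifiers (Breiman, 1996; Wallace et al., 2011).

Takahashi (2024) used the replica method to analyze UB for linear classifiers with a convex loss and a ridge penalty. In that description, the prediction of each member is a part common to all members plus a Gaussian fluctuation, which averaging removes. The calculation assumes replica symmetry, as is natural for convex costs. The paper ends by observing that repeated training is a serious burden for neural networks, and asks for cheaper ways to obtain what UB produces.

For non-convex costs this seems a difficult request. A single global minimizer may already be hard to find, and replica symmetry may be broken. One would expect the average of exponentially many such minimizers to be at least as complicated. This study shows that the average is simpler than its members.

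Our contributions are as follows.

- We determine the vector that different members have in common. Each member is the output of a bounded number of AMP steps on the full data, plus a remainder that is nearly orthogonal to the remainders of other members (Theorem 1).
- We deduce that the ensemble prediction is a finite mixture of single models with Gaussian noise added to their pre-activations (Theorem 2). A list of bounded length containing an approximation of the infinite ensemble can therefore be computed in linear time (Corollary 1).
- We show that averaging is the cause of this simplification. For balanced binary weights, one US fit stays a macroscopic distance from these AMP outputs, although UB is approximated by them (Theorem 3).

### 1.1 Further related works

For convex estimators, the asymptotic risk of subsample ensembles is characterized by Clarté et al. (2024) and Koriyama et al. (2024). Patil and Du (2023) identify ridge ensembles with single ridge fits. The idea of replacing refitting by one mean-field iteration is due to Malzahn and Opper (2003), and in AMP form to Obuchi and Kabashima (2019). Their derivations rest on replica symmetric approximations.

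For single non-convex fits, Vilucchio et al. (2025) prove the replica symmetric formula under conditions that limit the non-convexity. Liu et al. (2026) analyze message passing with discontinuous proximal maps. In mixed $p$-spin models, the overlap between ground states of correlated systems is the subject of disorder chaos (Chatterjee, 2014; Chen and Sen, 2017; Eldan, 2020).

The closest picture to ours is that of Sellke (2021). Building on Bolthausen (2014), he uses AMP to construct a point that is interpreted as the root of the ultrametric tree of near-optimal states. Montanari and Zhou (2026) use a similar first stage for non-convex risk minimization. These works start from an algorithm and analyze its output. We start from the true minimizers and prove that their common part is an AMP output, without using a Parisi formula.

Technically, we use the expansion of AMP in trees (Bayati et al., 2015; Montanari and Wein, 2022; Jones and Pesenti, 2024). Lemmas 1 and 7 are versions of that known calculus for rectangular matrices with vertex types. The norm bound in Lemma 4 uses the trace method for graph matrices (Ahn et al., 2016). Using the disorder itself as a perturbation goes back to Aizenman and Wehr (1990), and the Hermite analysis of an optimal value follows Chatterjee (2014). The new steps show that two members overlap only along trees (Proposition 1), and that the tree coefficients of a minimizer factor over vertices (Lemmas 5 and 6).

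### 1.2 Notations

| Notation | Description |
|---|---|
| $N$ | input dimension |
| $M^+,\ M^-,\ M$ | numbers of minority, majority and all examples |
| $i$, $j$ | indices of examples and of features |
| $W_j$ | $j$-th row of a matrix $W$, as a column vector |
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius norm and inner product |
| $\lVert\cdot\rVert_{\rm op}$ | operator norm |
| $\mathbb E_I$, $\mathbb E_{I,I'}$ | average over one bag, or two independent bags, with the data fixed |
| $\mathrm{He}_d$ | monic Hermite polynomial for $\mathcal N(0,1)$ |

## 2 Problem setup

There are $M^\pm$ examples with label $y_i=\pm1$, and
$$x_i=y_i\,v/\sqrt N+z_i,\qquad z_i\sim_{\rm iid}\mathcal N(0,\mathrm{Id}_N).$$
The matrices with rows $x_i$ and $z_i$ are $X$ and $Z$. The entries of the unobserved vector $v$ are drawn independently from a law $\pi$ with finitely many atoms $t$, of masses $\pi_t>0$. If $\pi$ is uniform on $\{\pm1\}$, this is the Gaussian case of the model of Takahashi (2024), up to sign changes of the coordinates. Other noise variances are obtained by rescaling.

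A *bag* $I$ consists of $m^+$ minority and $m^-$ majority examples, chosen uniformly without replacement. We let $N\to\infty$ with
$$M^\pm/N\to\alpha^\pm\in(0,\infty),\qquad m^\pm/M^\pm\to\mu^\pm\in(0,1].$$
Standard UB has $\mu^+=1$ and $\mu^-=\alpha^+/\alpha^-<1$.

The model has first-layer weights $W\in\mathbb R^{N\times r}$ and further parameters $\theta\in\Theta$. The width $r$ and the compact Euclidean set $\Theta$ are fixed. The member trained on $I$ is
$$(\hat W_I,\hat\theta_I)\in\operatorname*{arg\,min}_{W,\theta}\ \sum_{i\in I}\ell^{y_i}\!\big(W^\top x_i/\sqrt N;\theta\big)+\Lambda(W,\theta).\tag{1}$$
Ties are broken by any measurable rule that depends only on the data in the bag.

**Assumption 1.** The losses $\ell^\pm(h;\theta)$ are continuous. Their gradients in $h$ are bounded and Lipschitz in $h$, uniformly in $\theta$. In addition, one of the following holds.

- **(L) Linear classifiers.** Here $r=1$, $\Theta\subset\mathbb R$ and $\ell^\pm(h;\theta)=\ell^\pm(h+\theta)$, with $(\ell^-)'>0$. The penalty $\Lambda$ is proper, lower semicontinuous and invariant under permutations of the weights. It equals $+\infty$ when $\|W\|>R\sqrt N$, for a constant $R$. The rates satisfy $\mu^+\le1$ and $\mu^-<1$.
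- **(N) Networks with weight decay.** Here $\ell^\pm\ge0$ and $\Lambda=\frac\lambda2\|W\|^2+\Lambda_0(\theta)$, with $\lambda>0$ and $\Lambda_0$ continuous. The rates satisfy $\mu^\pm<1$.

No convexity is required. Case (L) includes the sigmoid loss with spherical or binary weights, and sparsity constraints within a ball. Case (N) includes $\tanh$ networks of any fixed depth and width under the cross-entropy loss.

In case (N), comparison with $(0,\hat\theta_I)$ gives $\|\hat W_I\|\le R\sqrt N$ for a constant $R$. This bound therefore holds in both cases.

## 3 Asymptotics of the non-convex ensemble

We first define the iteration that describes the ensemble. The proofs are given in Appendix A.

Let $\tilde v$ be a sample from the posterior of $v$. Its entries are independent, with
$$\mathbb P(\tilde v_j=t\mid X)\propto\pi_t\exp\Big(t\sum_iy_ix_{ij}/\sqrt N-t^2M/2N\Big).$$
Put $\tilde Z=X-y\tilde v^\top/\sqrt N$. For a polynomial map $p$ on $\mathbb R^r$ and a covariance matrix $q$, let
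$$p^{[q]}(h)=\mathbb E_{\zeta\sim\mathcal N(0,q)}\,p(h+\mathrm i\zeta).$$
This operation replaces monomials by the Hermite polynomials of covariance $q$.

**Definition 1 (Message-passing scheme).** A *scheme of order $k$* consists of polynomial maps $f_y,g_t:\mathbb R^r\to\mathbb R^r$ of degree at most $k$, one for each label $y$ and each atom $t$. With $\mathrm D$ denoting the Jacobian, let
$$\chi=\sum_t\pi_t\,\mathrm Dg_t(0),\qquad\hat\chi=\sum_y\alpha^y\mu^y\,\mathrm Df_y(0).$$
Start from $W^0_j=g_{\tilde v_j}(0)$ and $A^{-1}=0$, and iterate
$$\begin{aligned}
H^n&=\tilde ZW^n/\sqrt N-A^{n-1}\chi^\top,&A^n_i&=\mu^{y_i}f_{y_i}^{[q_n]}(H^n_i),\\
\Xi^n&=\tilde Z^\top A^n/\sqrt N-W^n\hat\chi^\top,&W^{n+1}_j&=g_{\tilde v_j}^{[\hat q_n]}(\Xi^n_j),
\end{aligned}\tag{2}$$
where $q_n=(W^n)^\top W^n/N$ and $\hat q_n=(A^n)^\top A^n/N$. The *output* is $W^k$.

A scheme runs on the full data and involves no resampling or optimization. It takes $O(MN)$ arithmetic operations.

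**Theorem 1 (Decomposition of the members).** *Under Assumption 1, for every $\varepsilon>0$ there are finitely many schemes, independent of $N$, with the following property. Let $W_{(1)},\dots,W_{(L)}$ be their outputs. Each bag can be assigned an index $l(I)$ so that the remainders*
$$\Delta_I=\hat W_I-W_{(l(I))}$$
*satisfy, with probability at least $1-\varepsilon$ for all large $N$,*
$$\mathbb E_{I,I'}\Big\|\frac{\Delta_I^\top\Delta_{I'}}N\Big\|^2+\mathbb E_I\max_l\Big\|\frac{\Delta_I^\top W_{(l)}}N\Big\|^2\le\varepsilon,\qquad\max_l\|W_{(l)}\|\le(R+1)\sqrt N.\tag{3}$$

Let $p_l$ be the fraction of bags with index $l$. Since $\|\mathbb E_I\Delta_I\|^2=\mathbb E_{I,I'}\operatorname{tr}\Delta_I^\top\Delta_{I'}$, the bound (3) gives
$$\frac1N\Big\|\mathbb E_I\hat W_I-\sum_lp_lW_{(l)}\Big\|^2\le\sqrt{r\varepsilon}.\tag{4}$$
For linear classifiers, $\mathbb E_I\hat W_I$ is the weight vector of UB. For networks, one averages outputs such as class probabilities, and these are described by the next result.

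**Theorem 2 (Ensemble prediction).** *Under Assumption 1, let $\psi:\mathbb R^r\times\Theta\to\mathbb R$ be bounded and continuous, and let $\varepsilon>0$. There are finitely many schemes, covariance matrices $\Sigma_l$ and parameters $\theta_l$, all independent of $N$, and data-dependent probability weights $p_l$, with the following property. With probability at least $1-\varepsilon$ for all large $N$,*
$$\mathbb E_x\Big[\Big(\mathbb E_I\,\psi\big(\tfrac{\hat W_I^\top x}{\sqrt N};\hat\theta_I\big)-\sum_lp_l\,\mathbb E_{\eta\sim\mathcal N(0,\Sigma_l)}\,\psi\big(\tfrac{W_{(l)}^\top x}{\sqrt N}+\eta;\theta_l\big)\Big)^2\Big]\le\varepsilon,\tag{5}$$
*where $x$ is a new input from either class.*

Thus the splitting of a prediction into a common part and a Gaussian resampling part, found by Takahashi (2024) for convex costs, persists without convexity. The index $l$ allows for the possibility that macroscopically different minimizers compete, so that different bags choose different ones.

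## 4 Under-bagging and computation

### 4.1 The cost of the infinite ensemble

The scheme assigned to a bag depends on its fit only through finitely many normalized inner products. We call the collection of all such inner products the *profile* of the fit; it is defined in (8).

**Corollary 1.** *In the setting of Theorem 2, one can compute in $O(MN)$ operations a list of predictors, of length independent of $N$, with the following property. With probability at least $1-\varepsilon$ for large $N$, one of them is within $\varepsilon$ of the infinite ensemble in mean square. If the profile, $\hat W_I^\top\hat W_I/N$ and $\hat\theta_I$ converge in probability to constants, then one predictor suffices, and Theorems 1 and 2 hold with $L=1$.*

The additional condition in the last sentence concerns a single fit. It says nothing about the relation between bags.

### 4.2 US and UB

If every individual fit were already an AMP output, Theorem 1 would say little about bagging. The next result excludes this.

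**Theorem 3 (A single fit is not an AMP output).** *In case (L), let $\Theta=\{0\}$. Let $\Lambda$ be zero on $\{w\in\{\pm1\}^N:|\sum_jw_j|\le1\}$ and infinite elsewhere. Suppose that $\ell^-$ is not affine. Then there is $\delta>0$ such that every finite list of schemes satisfies*
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\,\operatorname{dist}\big(\hat W_I,\operatorname{conv}\{W_{(1)},\dots,W_{(L)}\}\big)^2\ge\delta.$$
*This remains true if the schemes are run on the bag alone.*

The proof is in Appendix B. By (4), the corresponding distance for UB can be made arbitrarily small whenever $\mu^-<1$. An arbitrarily small proportion of excess majority examples is therefore enough to remove a macroscopic component that is present in a single fit.

## 5 Summary and Discussions

We showed that an infinite ensemble of non-convex global minimizers is a mixture of single models obtained by message passing. The proof uses three properties of the minimum cost as a function of the data: it is symmetric, it is semiconcave, and its gradient has bounded rank. Symmetry and bounded rank force its fluctuations to be polynomials in trees. Semiconcavity passes this structure to the minimizers, and resampling removes the rest.

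The results have limitations. They require Gaussian noise, smooth losses and fixed width. For networks, the minority class must also be subsampled, although the rate may be arbitrarily close to one. The polynomials in (2) are determined by the profile of a fit, but we have no formula for them in terms of the loss. We also give no general method for selecting the correct entry of the list without any training. Finally, Theorem 3 concerns the iterations (2), and is not a lower bound for all efficient algorithms.

## A Derivation

The pair $(X,\tilde v)$ has the same law as $(X,v)$, and the fits depend only on the data and the bags. It is therefore enough to prove Theorem 1 with $\tilde v=v$ and $\tilde Z=Z$. We condition on a sequence of vectors $v$ whose empirical laws converge to $\pi$. The unconditional statement then follows by dominated convergence.

We use two standard facts.

- The quantity $\|Z\|_{\rm op}/\sqrt N$ is bounded in every $L^p$, and is below a constant with probability tending to one.
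- All $L^p$ norms, $2\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree, with constants independent of the dimension (Janson, 1997, Chapter 5).

Constants $C$ do not depend on $N$ or on the truncation level $k$, but may depend on a diagram once one is fixed. Terms $o(1)$ refer to $N\to\infty$ with $k$ fixed.

### A.1 Diagrams and tree vectors

The *type* of example $i$ is $y_i$, and that of feature $j$ is $v_j$. A *diagram* $D$ is a finite bipartite multigraph with typed example vertices and typed feature vertices, some of which may be *marked*. An *embedding* $\iota$ assigns distinct indices of the correct types to the vertices.

Suppose that $D$ has $p$ unmarked vertices and edge multiplicities $m_e$. For a set $J$ of examples, define
$$S_D^J=N^{-p/2}\sum_\iota\prod_e\mathrm{He}_{m_e}(Z_{\iota(e)}).$$
The sum is over embeddings that use only examples in $J$ and send the marks to prescribed indices. Thus $S^J_D$ is a scalar, vector or matrix according to the number of marks. We omit $J$ when it is the full data set or is clear from the context.

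Two terms of the sum are orthogonal unless they have the same edges with the same multiplicities. Hence, if $s$ unmarked vertices are isolated, every entry satisfies
$$\|S_D^J\|_{L^2}\le CN^{s/2}.\tag{6}$$
The same bound holds for a sum over any subset of the embeddings.

For an unmarked diagram $D$ and an edge $e$, let $D-e$ be obtained by removing one copy of $e$ and marking its two ends. Put $K_{D,e}=S_{D-e}/N$, an $M\times N$ matrix.

A rooted tree is a diagram whose only mark is its root. We write $\tau$ for trees rooted at a feature and $\sigma$ for trees rooted at an example, both up to isomorphism. Their *tree vectors* are
$$u^J_\tau=S^J_\tau\in\mathbb R^N,\qquad u_\sigma^J=S_\sigma^J\in\mathbb R^M.$$
The tree $[\sigma_1,\dots,\sigma_d]_t$ has a root of type $t$ with the listed branches, and $[\tau_1,\dots,\tau_d]_y$ is defined likewise.

Let $\gamma_J(\tau)$ be the product of the limiting densities of the types of all vertices. The density is $\pi_t$ for a feature and $\lim|\{i\in J:y_i=y\}|/N$ for an example. For a bag we write $\gamma=\gamma_I$. We also put
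$$c(\tau)=\gamma(\tau)/|\mathrm{Aut}\,\tau|,\qquad\mu(\tau)=\prod_{\text{example vertices of }\tau}\mu^{y}.$$
For the full data, $\gamma_J(\tau)=\gamma(\tau)/\mu(\tau)$. The same notation applies to $\sigma$.

**Lemma 1 (Tree calculus).** *The following hold with errors tending to zero in $L^2$, uniformly over entries. Statements (a)–(c) also hold with examples and features exchanged.*

*(a) $\langle u^J_\tau,u^{J'}_{\tau'}\rangle/N=\mathbf 1(\tau=\tau')\,|\mathrm{Aut}\,\tau|\,\gamma_{J\cap J'}(\tau)+o(1)$.*

*(b) Entrywise,*
$$u^J_{[\sigma]_t}\,u^J_{[\sigma_1,\dots,\sigma_d]_t}=u^J_{[\sigma,\sigma_1,\dots,\sigma_d]_t}+|\mathrm{Aut}\,\sigma|\,\gamma_J(\sigma)\sum_{b:\,\sigma_b=\sigma}u^J_{[(\sigma_a)_{a\ne b}]_t}+o(1).$$

*(c) On the rows in $J$, $Zu^J_\tau/\sqrt N=\sum_yu^J_{[\tau]_y}+o(1)$, except that $\pi_tu^J_\sigma$ must be added when $\tau=[\sigma]_t$.*

*(d) Let $D$ be an unmarked forest without isolated vertices. Let $\tau$ be the component of $D-e$ rooted at the feature end of $e$, and let $D'$ be the rest. Then $S_{D-e}=S_{D'}u_\tau^\top+o(1)$. In particular,*
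$$\mathbb E\|K_{D,e}-S_{D'}u_\tau^\top/N\|^2\to0.$$

*Proof.* Expand a product of two forest sums according to which vertices receive the same index. On each doubled edge, write $z^2=\mathrm{He}_2(z)+1$; choosing the term $1$ erases the edge.

Suppose the collisions reduce the number of unmarked vertices by $n$ and leave $s$ isolated unmarked vertices. By (6), the corresponding term is $O(N^{(s-n)/2})$ in $L^2$. An isolated unmarked vertex can arise only from a collision of two unmarked vertices, all of whose edges are doubled and erased. Hence $s\le n$, and a term survives only if every collision, apart from a common mark, is of this kind. Such a collision spreads to all neighboring vertices.

In (b), a surviving collision therefore identifies the whole branch $\sigma$ with some $\sigma_b$. There are $|\mathrm{Aut}\,\sigma|$ identifications, and summing over the erased vertices gives $\gamma_J(\sigma)+o(1)$.

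In (d), a surviving collision would spread to the marked root of $\tau$, which is impossible. Only the term without collisions remains.

In (a), regard the summed root as a pair of unmarked vertices that have collided. The collision spreads over both trees, which gives the stated value.

In (c), fix the output index $i$. Embeddings of $\tau$ that avoid $i$ give $u^J_{[\tau]_{y_i}}$. Each remaining term is $N^{-1/2}$ times a diagram sum, so it survives only if an unmarked vertex becomes isolated. This requires the old root to have a single neighbor, with index $i$, and the edge between them to be erased. Summing over the old root gives $\pi_tu_\sigma^J+o(1)$. ∎

**Lemma 2 (Change of bag).** *Let $w$ be a function of $(I,Z_I)$ with $\|w\|\le R\sqrt N$, and let $I'$ be an independent bag. Then, in $L^2$,*
$$\langle w,u_\tau-u_\tau^I\rangle/N\to0,\qquad\langle w,u^{I'}_\tau-\mu(\tau)u_\tau^I\rangle/N\to0.$$

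*Proof.* Write either difference as $\xi=u_\tau^J-\beta u^I_\tau$, where $\beta$ is $1$ or $\mu(\tau)$. Let $\xi'$ be a conditionally independent copy given $(I,Z_I)$, obtained by redrawing $J$ and the rows outside $I$.

Append the redrawn rows to $Z$ and apply Lemma 1(a) conditionally on the index sets, whose densities converge in probability. This gives, in $L^2$,
$$\langle\xi,\xi'\rangle/N\to|\mathrm{Aut}\,\tau|\,\gamma(\tau)\,(\beta^2-2\beta^2+\beta^2)=0.$$
Let $B=\mathbb E[\xi\xi^\top\mid I,Z_I]$. Then $\mathbb E\|B\|^2=\mathbb E\langle\xi,\xi'\rangle^2=o(N^2)$, and $\mathbb E\langle w,\xi\rangle^2\le R^2N\,\mathbb E\|B\|=o(N^2)$. ∎

**Lemma 3 (Four copies).** *Fix a diagram with $n$ vertices, none of them isolated. Consider quadruples of embeddings in which every edge of each copy is also an edge of another copy. Require also that some component of the first copy shares a vertex with the second copy and a vertex with the third. There are $O(N^{2n-1})$ such quadruples.*

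*Proof.* Every index that is used occurs in at least two copies. Suppose each occurred in exactly two. Then every vertex of the first copy would have a unique partner copy, and the partner would be constant along edges. This contradicts the last requirement. Hence at most $2n-1$ indices are used. ∎

### A.2 The minimum cost

Let $\hat A_I\in\mathbb R^{M\times r}$ have rows $-\nabla_h\ell^{y_i}(\hat W_I^\top x_i/\sqrt N;\hat\theta_I)$ for $i\in I$, and zero rows elsewhere. Then $\|\hat A_I\|\le R'\sqrt N$ for a constant $R'$. Put $G_I=\hat A_I\hat W_I^\top/N$.

Let $\mathcal E_I(Z)$ be the minimum in (1), minus its expectation, divided by $\sqrt N$. For every matrix $Y$,
$$|\mathcal E_I(Z+Y)-\mathcal E_I(Z)|\le C\|Y\|_{\rm op},\qquad\mathcal E_I(Z+Y)\le\mathcal E_I(Z)-\langle G_I,Y\rangle+\frac{C\|Y\|^2}{\sqrt N}.\tag{7}$$
Both bounds follow by inserting the minimizer of one problem into the other, because the matrix of pre-activations changes by $YW/\sqrt N$. The second bound shows that $\nabla\mathcal E_I=-G_I$ almost everywhere.

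The *profile* of the fit is the family of vectors in $\mathbb R^r$ given by
$$\hat\omega_I(\tau)=\frac{\hat W_I^\top u^I_\tau}{N\gamma(\tau)},\qquad\hat\rho_I(\sigma)=\frac{\hat A_I^\top u^I_\sigma}{N\gamma(\sigma)}.\tag{8}$$

Let $\mathcal T_k$ be the finite set of feature-rooted trees of height at most $2k$ in which every vertex has at most $k$ children. It contains all feature-rooted trees with at most $k$ edges. Let $\Pi^I$ and $\Pi$ be the orthogonal projections onto the spans of $(u^I_\tau)_{\tau\in\mathcal T_k}$ and $(u_\tau)_{\tau\in\mathcal T_k}$. Lemmas 1(a) and 2 give
$$\Pi^I\hat W_I=\sum_{\tau\in\mathcal T_k}\frac{u^I_\tau\,\hat\omega_I(\tau)^\top}{|\mathrm{Aut}\,\tau|}+o_P(\sqrt N),\qquad\Pi\hat W_I=\sum_{\tau\in\mathcal T_k}\frac{\mu(\tau)\,u_\tau\,\hat\omega_I(\tau)^\top}{|\mathrm{Aut}\,\tau|}+o_P(\sqrt N).\tag{9}$$

In case (L) we need one more bound. When $\|Z\|_{\rm op}\le C\sqrt N$, the squared pre-activations sum to $O(N)$. Let $P\subset I$ consist of at least $bN$ majority examples, where $b>0$. At least half of them have pre-activations in a fixed compact interval, on which $(\ell^-)'$ is bounded below. Since $(\ell^-)'>0$ everywhere, there is $\kappa(b)>0$ such that
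$$\Big|\sum_{i\in P}(\hat A_I)_i\Big|\ge\kappa(b)N.\tag{10}$$

**Lemma 4 (Only forests contribute).** *Let $\mathcal E$ be either $\mathcal E_I$, with diagrams taken in $I$, or $\mathbb E_I\mathcal E_I$, with diagrams taken in the full data. Let $D$ be an unmarked diagram without isolated vertices that has a cycle or a multiple edge. Then $\mathbb E[\mathcal E S_D]=O(N^{-1/4})$.*

*Proof.* Choose an edge $e$ whose ends remain connected in $D-e$, and write $K=K_{D,e}$. Since $\mathrm{He}_m=(z-\partial_z)\mathrm{He}_{m-1}$, we have
$$S_D=\sum_{ij}(Z_{ij}-\partial_{ij})K_{ij}.$$
Gaussian integration by parts and the first bound in (7) give
$$|\mathbb E[\mathcal ES_D]|=|\mathbb E\langle\nabla\mathcal E,K\rangle|\le C\,\mathbb E\|K\|_{\rm op}.$$

Next,
$$\|K\|_{\rm op}^4\le\sum_{i,i',j,j'}K_{ij}K_{i'j}K_{ij'}K_{i'j'}.$$
If $D$ has $n$ vertices, the right side is $N^{-2n}$ times a sum over four embeddings of $D-e$. A term has zero expectation unless every edge is shared. The first copy shares one end of $e$ with the second copy and the other end with the third. Lemma 3 gives $\mathbb E\|K\|^4_{\rm op}=O(1/N)$. ∎

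The function $\mathcal E$ is invariant under type-preserving permutations of its rows and columns. Its Hermite expansion is therefore an expansion in the $S_D$, with $D$ unmarked and without isolated vertices. These polynomials are orthogonal, and the norm of each is bounded above and below as $N\to\infty$.

Let $\Gamma_k$ be the part of the expansion given by forests with at most $k$ edges. Since $\mathbb E\|\nabla\mathcal E\|^2\le C$, the terms of degree above $k$ have total squared norm at most $C/k$. Lemma 4 yields
$$\|\mathcal E-\Gamma_k\|_{L^2}\le Ck^{-1/2}+o(1).\tag{11}$$
For a forest, $\nabla S_D=\sum_eK_{D,e}$. Hence Lemma 1(d) gives
$$\nabla\Gamma_k=\frac1N\sum_{\tau\in\mathcal T_k}b_\tau\,(u^J_\tau)^\top+o(1).\tag{12}$$
Here $J$ is the bag or the full data, the entries of $b_\tau$ are bounded in every $L^p$, and the error is in mean-square Frobenius norm.

### A.3 Two members overlap only along trees

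**Proposition 1.** *Under Assumption 1,*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\ \mathbb E\big\|\hat W_I^\top(\mathrm{Id}-\Pi)\hat W_{I'}/N\big\|^2=0.$$

*Proof in case (L).* Let $P$ be the set of majority examples in $I\setminus I'$. Then $|P|/N\to\alpha^-\mu^-(1-\mu^-)>0$ in probability. Define
$$w=(\mathrm{Id}-\Pi^{I'})\hat W_{I'},\qquad V=\mathbf 1_Pw^\top/N.$$
The matrix $V$ is supported on the rows in $P$ and does not depend on those rows. It satisfies $\|V\|\le C$.

Condition on the bags and on the other rows. The density of $Z+sV$ with respect to $Z$ then has $L^2$ norm $e^{s^2\|V\|^2/2}$. Hence, for $|s|\le1$ and any function $F$ of $Z$ and the bags,
$$\mathbb E|F(Z+sV)|\le C\|F\|_{L^2}.\tag{13}$$

The vector $w$ is orthogonal to $u_\tau^{I'}$ for $\tau\in\mathcal T_k$. Lemma 2, with the bags exchanged, gives $\langle w,u^I_\tau\rangle/N\to0$ in $L^2$, and this quantity is bounded in every $L^p$. Let $\Gamma_k$ be the forest part of $\mathcal E_I$. By (12), $\langle\nabla\Gamma_k,V\rangle\to0$ in $L^2$. Integrating along the shift and using (13), we obtain
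$$\mathbb E|\Gamma_k(Z\pm V)-\Gamma_k(Z)|\to0.$$
Together with (11) and (13), this gives
$$\mathbb E|\mathcal E_I(Z\pm V)-\mathcal E_I(Z)|\le Ck^{-1/2}+o(1).$$

Now apply the second bound of (7) with $Y=\pm V$. It yields $\mathbb E|\langle G_I,V\rangle|\le Ck^{-1/2}+o(1)$. On the other hand,
$$\langle G_I,V\rangle=\frac1N\sum_{i\in P}(\hat A_I)_i\cdot\frac{\langle\hat W_I,w\rangle}N.$$
So (10) gives $\mathbb E|\langle\hat W_I,w\rangle|/N\le Ck^{-1/2}+o(1)$.

It remains to replace $\Pi^{I'}$ by $\Pi$. By (9) and Lemmas 1(a) and 2, both $\langle\hat W_I,\Pi^{I'}\hat W_{I'}\rangle/N$ and $\langle\hat W_I,\Pi\hat W_{I'}\rangle/N$ equal
$$\sum_{\tau\in\mathcal T_k}\mu(\tau)c(\tau)\,\hat\omega_I(\tau)\hat\omega_{I'}(\tau)+o_P(1).$$
All the normalized overlaps involved are bounded by $R^2$, so the claim follows. ∎

*Proof in case (N).* Put $\bar{\mathcal E}=\mathbb E_I\mathcal E_I$. We show that its gradient is close to the gradient of its forest part.

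Let $a_I(\mathsf m)$ be the coefficients of $\mathcal E_I$ in the orthonormal Hermite basis. For a multi-index $\mathsf m$, write $|\mathsf m|$ for its total degree and $\mathsf m_i$ for its degree in row $i$.

*Step 1: high degree in one row is negligible.* Fix $I$, $i\in I$ and $s\in(0,1)$. Replace $z_i$ by $(1-s)z_i+\sqrt{2s-s^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Let $U$ be the resulting change in $\sqrt N\mathcal E_I$. Put
$$d_i=\sqrt N\,\nabla_{z_i}\mathcal E_I,\qquad U_0=\sqrt{2s-s^2}\,\langle d_i,\zeta\rangle,\qquad B_i=1+\mathbb E\|\hat W_I^\top z_i\|^2/N.$$
Then $\|d_i\|\le C$ and $\sum_{i\in I}B_i\le CN$.

Insert the old minimizer into the new cost and expand the $i$-th loss to second order. This gives $\mathbb E(U-U_0)_+\le CsB_i$. Both variables have mean zero, so $\mathbb E|U-U_0|\le CsB_i$.

The function $x\mapsto\min(x^2,s^{2/3})$ is $2s^{1/3}$-Lipschitz and is at least $x^2-s^{-2/3}x^4$. Since $\mathbb EU_0^4\le Cs^2$, it follows that
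$$\mathbb EU^2\ge2s\,\mathbb E\|d_i\|^2-Cs^{4/3}B_i.$$
In terms of Hermite coefficients,
$$\mathbb EU^2=2N\sum_{\mathsf m}\big(1-(1-s)^{\mathsf m_i}\big)a_I(\mathsf m)^2,\qquad\mathbb E\|d_i\|^2=N\sum_{\mathsf m}\mathsf m_i\,a_I(\mathsf m)^2.$$
For an integer $n\ge0$, the number $n-(1-(1-s)^n)/s$ is nonnegative, and it is at least $n/2$ when $n\ge2/s$. Taking $s=2/T$ and summing over $i$, we obtain, for $T>2$,
$$\sum_{i\in I}\ \sum_{\mathsf m:\,\mathsf m_i\ge T}\mathsf m_i\,a_I(\mathsf m)^2\le CT^{-1/3}.\tag{14}$$

*Step 2: bagging suppresses terms with many rows.* Fix $\bar\mu$ with $\max(\mu^+,\mu^-)<\bar\mu<1$. The coefficients of $\bar{\mathcal E}$ are $\bar a(\mathsf m)=\mathbb E_Ia_I(\mathsf m)$. The coefficient $a_I(\mathsf m)$ vanishes unless $I$ contains every row of $\mathsf m$. So, if $\mathsf m$ involves more than $n$ rows, the Cauchy–Schwarz inequality gives, for large $N$,
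$$\bar a(\mathsf m)^2\le\bar\mu^n\,\mathbb E_Ia_I(\mathsf m)^2.$$
If instead $\mathsf m$ involves at most $n$ rows and $|\mathsf m|>k$, then some row has $\mathsf m_i\ge|\mathsf m|/n>k/n$. Using $\sum_{\mathsf m}|\mathsf m|a_I(\mathsf m)^2\le C$ and (14), we get, for $k>2n$,
$$\sum_{|\mathsf m|>k}|\mathsf m|\,\bar a(\mathsf m)^2\le C\bar\mu^n+Cn(k/n)^{-1/3}.$$
With $n=\lceil k^{1/8}\rceil$, the right side tends to zero as $k\to\infty$. By Lemma 4, the forest part $\Gamma_k$ of $\bar{\mathcal E}$ therefore satisfies
$$\lim_k\limsup_N\mathbb E\|\nabla\bar{\mathcal E}-\nabla\Gamma_k\|^2=0.$$
By (12), the same limit holds for $\mathbb E\|(\mathbb E_IG_I)(\mathrm{Id}-\Pi)\|^2$.

*Step 3: from the gradient to the weights.* Stationarity of (1) reads $\lambda\hat W_I=X^\top\hat A_I/\sqrt N$. Hence $\hat W_I\hat W_I^\top/N=X^\top G_I/(\lambda\sqrt N)$, and
$$\begin{aligned}
\mathbb E_{I,I'}\big\|\hat W_I^\top(\mathrm{Id}-\Pi)\hat W_{I'}/N\big\|^2&=\big\|(\mathrm{Id}-\Pi)\,\mathbb E_I[\hat W_I\hat W_I^\top/N]\,(\mathrm{Id}-\Pi)\big\|^2\\
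&\le\frac{\|X\|_{\rm op}^2}{\lambda^2N}\,\|(\mathbb E_IG_I)(\mathrm{Id}-\Pi)\|^2.
\end{aligned}$$
The left side is at most $R^4$, and $\|X\|_{\rm op}\le C\sqrt N$ with probability tending to one. This proves the claim. ∎

### A.4 Moving the root

Joining the roots of $\sigma$ and $\tau$ by an edge gives an unrooted tree, which we denote by $\sigma\!-\!\tau$.

**Lemma 5.** *If $\sigma\!-\!\tau$ and $\sigma'\!-\!\tau'$ are isomorphic, then, in probability,*
$$\langle\hat\rho_I(\sigma),\hat\omega_I(\tau)\rangle-\langle\hat\rho_I(\sigma'),\hat\omega_I(\tau')\rangle\to0.$$

*Proof.* Let $T$ be the unrooted tree, let $n$ be its number of vertices, and let $e,e'$ be the two joining edges. With diagrams taken in $I$, define the vector field
$$V(Z)=K_{T,e}-K_{T,e'}.$$
The entry $V_{ij}$ does not depend on $Z_{ij}$, so $\operatorname{div}V=0$. Also $\langle Z,V\rangle=S_T-S_T=0$. The flow $Z_s$ of $V$ therefore preserves Lebesgue measure and $\|Z\|$. It exists for all times and preserves the Gaussian law.

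By (6), $\mathbb E\|V\|^2\le C$. We claim that the acceleration $\mathrm DV[V]$ satisfies
$$\mathbb E\|\mathrm DV[V]\|^2\le C/N.$$
It is a finite sum of terms indexed by $e_1,e_2\in\{e,e'\}$ and an edge $e_3\ne e_1$. Each term sums over two embeddings of $T$. The edge $e_1$ of the first gives the matrix entry, and its edge $e_3$ is identified with the edge $e_2$ of the second. All other edges carry a factor of $Z$.

The squared norm of such a term is $N^{-2n}$ times a sum over four embeddings. The first copy shares $e_3$ with the second and $e_1$ with the third. In a term with nonzero expectation, all the remaining edges are shared as well. Lemma 3 proves the claim.

Since the flow preserves the law of $Z$,
$$\mathbb E\|Z_s-Z\|^2\le Cs^2,\qquad\mathbb E\|Z_s-Z-sV\|\le Cs^2/\sqrt N.$$
The Gaussian Poincaré inequality gives $\mathbb E|\mathcal E_I(Z_s)|\le C$. Applying (7) with $Y=Z_{\pm s}-Z$ for $s>0$, we obtain
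$$s\,\mathbb E|\langle G_I,V\rangle|\le C+Cs^2/\sqrt N.$$
The choice $s=N^{1/4}$ shows that $\langle G_I,V\rangle\to0$ in $L^1$.

Finally, Lemma 1(d) gives
$$\langle G_I,K_{T,e}\rangle=\gamma(\sigma)\gamma(\tau)\langle\hat\rho_I(\sigma),\hat\omega_I(\tau)\rangle+o_P(1).$$
The same holds for $e'$, and $\gamma(\sigma)\gamma(\tau)=\gamma(\sigma')\gamma(\tau')$. ∎

The profiles are tight in the product topology. Every subsequential limit in law is supported on the set $\mathcal P$ of families $(\rho,\omega)$ with the following properties.

1. $\sum_\tau c(\tau)\|\omega(\tau)\|^2\le R^2$ and $\sum_\sigma c(\sigma)\|\rho(\sigma)\|^2\le R'^2$. This is Bessel's inequality together with Lemma 1(a).
2. $\langle\rho(\sigma),\omega(\tau)\rangle$ depends only on the unrooted tree $\sigma\!-\!\tau$. This is Lemma 5.
3. In case (L), the value of $|\rho|$ at the single majority vertex is at least a fixed positive constant, by (10). In case (N), each $\omega(\tau)$ equals a fixed finite linear combination of the $\rho(\sigma)$.

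To obtain the last relation, pair the identity $\lambda\hat W_I=X^\top\hat A_I/\sqrt N$ with $u_\tau^I$ and apply Lemma 1(a) and (c). The signal term is covered because $v$ and the label vector are combinations of single-vertex tree vectors.

These conditions are closed, and the first bounds every coordinate, so $\mathcal P$ is compact. In both cases, the third condition implies $\operatorname{span}\omega\subset\operatorname{span}\rho$.

**Lemma 6 (Factorization).** *Let $(\rho,\omega)\in\mathcal P$, and replace each $\rho(\sigma)$ by its orthogonal projection onto $\mathcal V=\operatorname{span}\omega$. There are symmetric $d$-linear maps $f_{y,d},g_{t,d}:(\mathbb R^r)^d\to\mathbb R^r$, for $d\ge0$, such that*
$$\begin{aligned}
\omega([\sigma_1,\dots,\sigma_d]_t)&=g_{t,d}[\rho(\sigma_1),\dots,\rho(\sigma_d)],\\
\rho([\tau_1,\dots,\tau_d]_y)&=f_{y,d}[\omega(\tau_1),\dots,\omega(\tau_d)].
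\end{aligned}\tag{15}$$

*Proof.* After the replacement, property 2 still holds and both families span $\mathcal V$. By property 2, the function
$$(\sigma_0,\dots,\sigma_d)\mapsto\langle\rho(\sigma_0),\omega([\sigma_1,\dots,\sigma_d]_t)\rangle$$
is symmetric in all $d+1$ arguments.

Extend it multilinearly to formal linear combinations of trees. It vanishes when the first argument lies in the kernel of $\rho$. By symmetry, it vanishes when any argument does. It therefore descends to a symmetric multilinear form on $\mathcal V$.

Write this form as $\langle\,\cdot\,,g_{t,d}[\cdots]\rangle$, with $g_{t,d}$ taking values in $\mathcal V$. Since the vectors $\rho(\sigma_0)$ span $\mathcal V$, the first identity follows. The second follows in the same way. We extend the maps to $\mathbb R^r$ by projecting their arguments onto $\mathcal V$. ∎

**Lemma 7 (Summing the trees).** *Suppose that $(\rho,\omega)$ satisfies (15). Consider the scheme of order $k$ with*
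$$f_y(h)=\sum_{d\le k}\frac{f_{y,d}[h,\dots,h]}{d!},\qquad g_t(h)=\sum_{d\le k}\frac{g_{t,d}[h,\dots,h]}{d!}.$$
*Its output is*
$$W^k=\sum_{\tau\in\mathcal T_k}\frac{\mu(\tau)\,u_\tau\,\omega(\tau)^\top}{|\mathrm{Aut}\,\tau|}+o_P(\sqrt N).$$

Every scheme has this form, since (15) can be read as a recursive definition of $(\rho,\omega)$.

*Proof.* Put $b(\tau)=\mu(\tau)\omega(\tau)/|\mathrm{Aut}\,\tau|$ and $b(\sigma)=\mu(\sigma)\rho(\sigma)/|\mathrm{Aut}\,\sigma|$. We show by induction that
$$W^n\approx\sum_\tau u_\tau b(\tau)^\top,\qquad A^n\approx\sum_\sigma u_\sigma b(\sigma)^\top.$$
The sums run over trees with at most $k$ children per vertex and heights at most $2n$ and $2n+1$, respectively. The symbol $\approx$ means that the entrywise error tends to zero in $L^2$.

Such errors remain negligible under polynomial maps, by the equivalence of moments. They also remain negligible under multiplication by $Z/\sqrt N$ or its transpose, by the operator norm bound and exchangeability within types.

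The formula for $W^0$ is exact. Assume the formulas for $W^n$ and $A^{n-1}$. By Lemma 1(c), the additional terms in $ZW^n/\sqrt N$ sum to
$$\sum_{t,\sigma}\pi_tu_\sigma\,g_{t,1}[b(\sigma)]^\top\approx A^{n-1}\chi^\top.$$
Thus $H^n\approx\sum_{y,\tau}u_{[\tau]_y}b(\tau)^\top$. By Lemma 1(a), $q_n$ converges to
$$q=\sum_\tau|\mathrm{Aut}\,\tau|\,\frac{\gamma(\tau)}{\mu(\tau)}\,b(\tau)b(\tau)^\top.$$

Summed against the coefficients $b$, Lemma 1(b) becomes the recurrence that defines the Hermite polynomials of covariance $q$. Hence, for any symmetric $d$-linear map $p_d$ and $p(h)=p_d[h,\dots,h]$,
$$p^{[q_n]}(H^n_i)\approx\sum_{\tau_1,\dots,\tau_d}p_d[b(\tau_1),\dots,b(\tau_d)]\,\big(u_{[\tau_1,\dots,\tau_d]_{y_i}}\big)_i.\tag{16}$$

Suppose that the distinct branches $\tau_a$ of $\sigma$ have multiplicities $m_a$. Then $\sigma$ occurs $d!/\prod_am_a!$ times in this sum, and
$$|\mathrm{Aut}\,\sigma|=\prod_am_a!\,|\mathrm{Aut}\,\tau_a|^{m_a}.$$
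Together with (15) and the factor $\mu^{y_i}$ in (2), this gives the formula for $A^n$.

The step from $A^n$ to $W^{n+1}$ is the same. The additional terms from Lemma 1(c) now sum to $W^n\hat\chi^\top$. ∎

### A.5 Proof of Theorem 1

Fix a small $\varepsilon'>0$. Choose $k$ so that the limit superior in Proposition 1 is below $\varepsilon'^2$.

By compactness, $\mathcal P$ has a finite $\varepsilon'$-net for the seminorm $(\sum_{\tau\in\mathcal T_k}c(\tau)\|\omega(\tau)\|^2)^{1/2}$. Attach to each point of the net the scheme given by Lemmas 6 and 7. Let $l(I)$ index the first net point nearest to the profile of $I$.

Every limit law of the profile is supported on $\mathcal P$. Hence the distance from the profile to its net point is at most $\varepsilon'+o_P(1)$. Compare (9) with Lemma 7, using Lemma 1(a) and $\mu(\tau)\le1$. With probability tending to one,
$$\|\Pi\hat W_I-W_{(l(I))}\|\le2\varepsilon'\sqrt N,\quad\max_l\|(\mathrm{Id}-\Pi)W_{(l)}\|\le\varepsilon'\sqrt N,\quad\max_l\|W_{(l)}\|\le(R+1)\sqrt N.$$

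The last event does not involve the bags, and on it $\|\Delta_I\|\le(2R+1)\sqrt N$ for every $I$. Now write
$$\Delta_I=(\mathrm{Id}-\Pi)\hat W_I+\big(\Pi\hat W_I-W_{(l(I))}\big).$$
On that event, the sum in (3) has expectation at most $C\varepsilon'^2+o(1)$. Markov's inequality gives the theorem when $\varepsilon'$ is small enough. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Apply Theorem 1 with accuracy $\varepsilon'$, and fix the data, $v$ and $\tilde v$ on the event (3). Put $\Sigma_I=\Delta_I^\top\Delta_I/N$ and
$$\xi_I(x)=\psi\big(\hat W_I^\top x/\sqrt N;\hat\theta_I\big)-\mathbb E_{\eta\sim\mathcal N(0,\Sigma_I)}\psi\big(W_{(l(I))}^\top x/\sqrt N+\eta;\hat\theta_I\big).$$
Then $\mathbb E_x(\mathbb E_I\xi_I)^2=\mathbb E_{I,I'}\mathbb E_x[\xi_I\xi_{I'}]$.

The inner expectation is a continuous function of $\hat\theta_I$, $\hat\theta_{I'}$, and the mean and covariance of the Gaussian vector
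$$\big(\Delta_I,\ W_{(l(I))},\ \Delta_{I'},\ W_{(l(I'))}\big)^\top x/\sqrt N.$$
These arguments range over a compact set that does not depend on $\varepsilon'$. The function vanishes when the first block is centered and uncorrelated with the other three.

The relevant cross-covariances are small in mean square by (3). The mean of the first block is $\pm\Delta_I^\top v/N$, and
$$\mathbb E_I\|\Delta_I^\top v/N\|^2\le\frac{\|v\|^2}N\,\big\|\mathbb E_I\Delta_I\Delta_I^\top/N\big\|\le C\sqrt{\varepsilon'}.$$
By compactness and Markov's inequality, $\mathbb E_x(\mathbb E_I\xi_I)^2$ tends to zero with $\varepsilon'$, uniformly on the event (3).

Finally, round $(\Sigma_I,\hat\theta_I)$ to a sufficiently fine finite net. Treat each triple formed by $l(I)$ and the two rounded values as one index, and let $p_l$ be its frequency among bags. This proves (5).

For Corollary 1, also round $(p_l)$ to a finite net of the simplex, and list all the resulting predictors. Under the convergence assumption, the limiting profile can be taken as the only net point in A.5. In that case
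$$\Sigma_I=\hat W_I^\top\hat W_I/N-W_{(1)}^\top W_{(1)}/N+o_P(1)$$
converges in probability to a constant, so one triple suffices. ∎

## B On the US estimator with binary weights

This appendix proves Theorem 3. As before, we may take $\tilde v=v$. Running a scheme on the bag means treating the bag as the data set, with densities $\mu^\pm\alpha^\pm$ and sampling rates one.

Pass to a subsequence along which the profile converges in law, and put
$$q=\sum_\tau c(\tau)\omega(\tau)^2\le1.$$
By Lemma 7, the outputs of finitely many schemes lie within $o_P(\sqrt N)$ of the range of $\Pi$ or $\Pi^I$, for some $k$. By (9), the squared norm of either projection of $\hat W_I/\sqrt N$ is at most $\sum_{\tau\in\mathcal T_k}c(\tau)\hat\omega_I(\tau)^2+o_P(1)$.

Since $\|\hat W_I\|^2=N$, the bound in Theorem 3 holds with $\delta=1-\mathbb Eq$. It remains to show that $q<1$ at every point in the support of the limit law.

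Suppose that $(\rho,\omega)$ is a support point with $q=1$. Then $\mathcal V=\mathbb R$, so (15) holds without modifying $\rho$. Define
$$\Phi(x)=\sum_y\mu^y\alpha^y\sum_d\frac{f_{y,d}^2\,x^d}{d!},\qquad\Psi(x)=\sum_t\pi_t\sum_d\frac{g_{t,d}^2\,x^d}{d!}.$$
Square (15) and sum over trees in order of height. The partial sums of $q$ are the iterates of $\Psi\circ\Phi$ started at $\Psi(0)$. Hence $1$ is the least nonnegative fixed point of $\Psi\circ\Phi$. Moreover, $\hat q=\Phi(1)=\sum_\sigma c(\sigma)\rho(\sigma)^2$ is finite and positive, by properties 1 and 3 of $\mathcal P$.

Run the corresponding scheme of order $k$ on the bag. Every neighborhood of $(\rho,\omega)$ contains the profile with probability bounded away from zero along the subsequence. For a sufficiently small neighborhood, (9) and Lemma 7 give
$$\|\hat W_I-W^k\|^2/N\le\varepsilon_k+o_P(1)\tag{17}$$
on this event, where $\varepsilon_k\to0$ as $k\to\infty$.

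By (16) and Lemma 1(a), the empirical moments of $H^k$ and $\Xi^{k-1}$ within each type converge to those of centered Gaussians. As $k\to\infty$, the variances of these Gaussians increase to $1$ and $\hat q$, respectively.

*The feature nonlinearities are binary.* The entries of $\hat W_I$ are $\pm1$. Letting $N\to\infty$ and then $k\to\infty$ in (17) shows that each function
$$\bar g_t(\zeta)=\sum_dg_{t,d}\,\hat q^{\,d/2}\,\mathrm{He}_d(\zeta)/d!$$
takes the values $\pm1$ almost everywhere. The series converges in Gaussian $L^2$ because $\Psi(\hat q)=1$.

*They are not all constant.* Otherwise, for every $\varepsilon>0$, the vector $\hat W_I$ would lie within $\varepsilon\sqrt N$ of $(g_{v_j,0})_j$ with probability bounded away from zero. The balance constraint would force both signs to occur among the $g_{t,0}$.

Given the data, however, the $v_j$ are independent. For a positive fraction of the coordinates, every atom has posterior probability bounded below. With probability tending to one, any sign vector computed from the data therefore disagrees with $(g_{v_j,0})_j$ on a fixed positive fraction of coordinates. This is a contradiction.

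*The example nonlinearities are constant.* A function in the one-dimensional Gaussian Sobolev space $H^1$ has a continuous version. A nonconstant $\pm1$-valued function is therefore not in $H^1$. In terms of Hermite coefficients, this says that the left derivative of $\Psi$ at $\hat q$ is infinite.

On the other hand, $\Psi(\Phi(x))>x$ on $[0,1)$, so the left derivative of $\Psi\circ\Phi$ at $1$ is at most one. Hence $\Phi$ is constant, which means that $f_{y,d}=0$ for all $d\ge1$.

*Conclusion.* We now have $A^{k-1}_i=f_{y_i,0}$. By (2) and (17), the pre-activations of the majority examples in the bag equal $H^k_i+h_0$, up to mean-square error $C\varepsilon_k+o_P(1)$, where
$$h_0=\chi f_{-,0}-\sum_t\pi_t\,t\,g_{t,0}.$$

Fix $d\ge1$ and let $p(h)=h^d$. By (16), the average
$$\frac1N\sum_{i\in I,\ y_i=-1}(\hat A_I)_i\,p^{[q_k]}(H_i^k)$$
is, up to $o_P(1)$, a finite linear combination of the values $\hat\rho_I(\sigma)$ at trees whose root has $d$ children. The limit $\rho$ vanishes on all such trees, so we can make this combination arbitrarily small by shrinking the neighborhood.

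Letting $N\to\infty$ and then $k\to\infty$, and using that $(\ell^-)'$ is Lipschitz, we obtain
$$\mathbb E_{\zeta\sim\mathcal N(0,1)}\big[(\ell^-)'(\zeta+h_0)\,\mathrm{He}_d(\zeta)\big]=0\qquad\text{for all }d\ge1.$$
Thus $(\ell^-)'$ is constant, contrary to the assumption that $\ell^-$ is not affine. ∎
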